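# The exact price of adaptation on the Hölder scale under the *sup*-norm losses

Claude

*Autonomous unpublished manuscript*

**Abstract.** We find all risk constants that one estimator can attain in the *sup*-norm on an arbitrary compact family of Hölder classes $H(\beta,L)$, $0<\beta\le1$, in Gaussian white noise. The answer is given by an extremal problem for entire functions. For $\beta\ge1/2$ an unknown $L$ costs nothing. For $\beta\le1/12$ no estimator is asymptotically minimax on both $H(\beta,L)$ and $H(\beta,5L)$. As $\beta\to0$, the price of adaptation tends to a factor 4 in the sample size.

## 1 Introduction

Suppose that a 1-periodic function $f$ is observed in white noise,
$$dY(t)=f(t)\,dt+\sigma\,dB(t),\qquad t\in[0,1],\tag{1}$$
where $B$ is a Brownian motion and $\sigma\to0$. Errors are measured in the norm $\|\cdot\|_\infty$. For $0<\beta\le1$ let
$$F_\beta=\{u:\mathbf R\to\mathbf R:\ |u(t)-u(s)|\le|t-s|^\beta\ \text{for all }t,s\},$$
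and for $\alpha=(\beta,L)$ let $H(\alpha)$ consist of the 1-periodic functions in $LF_\beta$. Throughout, $\theta=1/(2\beta+1)$ and $\ell=\log\sigma^{-2}$. By Korostelev (1993) and Donoho (1994), the minimax risk on $H(\alpha)$ is asymptotically equal to
$$\psi_\sigma(\alpha)=\omega_\beta L^\theta(2\theta\ell\sigma^2)^{\beta\theta},\qquad \omega_\beta=\Big(\frac{(\beta+1)(2\beta+1)}{4\beta^2}\Big)^{\beta\theta}.\tag{2}$$
Their estimators use $\beta$ and $L$. We ask what remains of (2) when these are unknown.

For $\mathbf L_2$-losses on Sobolev ellipsoids nothing is lost (Efroimovich and Pinsker (1984)). In the *sup*-norm the rate survives (Lepski (1991)), but Lepski (1992) showed that under power losses the constant does not. Exact adaptive constants were later found by Tsybakov (1998) for Sobolev classes and by Bertin (2005) for certain families of anisotropic Hölder classes. As far as we know, the loss of efficiency in these results always comes from classes whose rates differ by a power of $\sigma$. A rare mistake on the smoother class is then very expensive.

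Golubev, Lepski and Levit (2001) proved that adaptation in the *sup*-norm is free on scales where the bias is negligible. They attributed the failure on the Hölder scale to the balance of bias and variance, and suggested that this balance prevents an estimator from being optimal on two different Hölder classes. Their key lemma, however, contains an idea that does not need a negligible bias. One counts the places where the signal has a given size. If they are many, the signal shows in the data. If they are few, the noise at these places is smaller than its global maximum.

We develop this idea into a complete solution of the adaptation problem on the Hölder scale. Theorem 1 gives necessary and sufficient conditions for a family of constants to be attainable. There are exactly two obstructions. One is Lepski's. The other appears to be new: it acts between classes with the same rate and is present even for bounded losses.

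Theorem 2 shows that the second obstruction vanishes for $\beta\ge1/2$. Thus one estimator is asymptotically minimax on a continuum of Hölder classes, in spite of the balance of bias and variance. For small $\beta$ the obstruction is real, and in the limit it is equivalent to doubling the noise level.

Several known ideas are used besides the counting argument. The estimator is a relative of the method of Lepski (1991). Pairwise moduli govern adaptation for linear functionals in Cai and Low (2005). The function $q$ below is the detection boundary of Ingster (1997) and Donoho and Jin (2004), and its envelope $V$ is modelled on the extremal functions of Siciak (1981). Obtaining two priors by duality and complex analysis follows Lepski, Nemirovski and Spokoiny (1999) and Polyanskiy and Wu (2019).

## 2 Main results

The constant $\omega_\beta$ comes from the inequality
$$|u(0)|\le\omega_\beta A^\theta\|u\|_2^{1-\theta},\qquad u\in AF_\beta,\tag{3}$$
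where $\|\cdot\|_2$ is the norm of $\mathbf L_2(\mathbf R)$. It follows from $|u(t)|\ge(|u(0)|-A|t|^\beta)_+$, and it is an equality for functions of the latter form.

Let $\Sigma\subset(0,1]\times(0,\infty)$ be compact and let $c:\Sigma\to(0,\infty)$ be continuous. For $p\ge1$ we call $c$ *$p$-attainable* if some estimator $f^*$ satisfies
$$\limsup_{\sigma\to0}\ \sup_{\alpha\in\Sigma}\ \sup_{f\in H(\alpha)}\mathbf E_f\Big(\frac{\|f^*-f\|_\infty}{c(\alpha)\psi_\sigma(\alpha)}\Big)^p\le1.\tag{4}$$
We call $c$ *$0$-attainable* if there is an estimator for which, for every $\eta>0$, the probability that the ratio in (4) exceeds $1+\eta$ tends to zero uniformly in $\alpha$ and $f$. This case covers bounded losses.

We now define the extremal problem. Put
$$q(d)=\begin{cases}1/2+d^2,&0\le d\le1/2,\\ 2d-d^2,&1/2\le d\le1,\\ 1,&d\ge1.\end{cases}\tag{5}$$
Let $K$ be a nonempty compact convex set in a finite-dimensional Euclidean space $E$, and let $d_K(x)$ be the distance from $x$ to $K$. A function $U=b\log|G|$, with $b>0$ and $G$ entire on $E+iE$, is *$K$-admissible* if
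$$U\le0\ \text{ on }K,\qquad U(x+iy)\le q(d_K(x))+|y|^2\quad\text{for all }x,y\in E.\tag{6}$$
For $x\in E$ let $V_K(x)\in[0,1]$ be the supremum of $U(x)$ over all such $U$.

Let $\mathcal D\subset\mathbf L_2(\mathbf R)$ be the space of bounded, compactly supported functions with integral zero. If $E\subset\mathcal D$ has a finite orthonormal basis $(e_i)$, then $P_Ev=\sum\langle v,e_i\rangle e_i$ is defined for every continuous $v$. Since $P_E$ annihilates constants, $P_EF_\beta$ is compact by the Arzelà–Ascoli theorem. For $\lambda>0$ put
$$V_{\beta,\lambda}(v)=\sup_{E\subset\mathcal D,\ \dim E<\infty}V_{P_E(\lambda F_\beta)}(P_Ev).\tag{7}$$
For $0<\lambda\le1$ call a pair $(u,v)$ *feasible* if
$$u\in\lambda F_\beta,\qquad v\in F_\beta,\qquad\|v-u\|_2\le1+\sqrt{1-V_{\beta,\lambda}(v)},\tag{8}$$
and set
$$\Omega_\beta(\lambda)=\omega_\beta^{-1}\sup\{|v(0)-u(0)|:\ (u,v)\text{ feasible}\}.$$

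Finally, let $\alpha=(\beta,L)$, $\alpha'=(\beta,L')$ and $0<\lambda\le1$. The triple $(\alpha,\alpha',\lambda)$ is *linked* if, along some sequence $\sigma\to0$, there are points $\alpha_\sigma\to\alpha$ and $\alpha'_\sigma\to\alpha'$ of $\Sigma$ with $\psi_\sigma(\alpha_\sigma)/\psi_\sigma(\alpha'_\sigma)\to\lambda^\theta$. Let $\bar\beta$ be the largest smoothness occurring in $\Sigma$, and
$$\gamma_p(\beta)=1+p\,\frac{\bar\beta-\beta}{2\bar\beta+1}.$$

**Theorem 1** *Let $p=0$ or $p\ge1$. A continuous function $c>0$ on $\Sigma$ is $p$-attainable if and only if*
$$c(\alpha')+\lambda^\theta c(\alpha)\ge\Omega_\beta(\lambda)\quad\text{for every linked triple }(\alpha,\alpha',\lambda),\tag{9}$$
$$c(\beta,L)\ge\gamma_p(\beta)^{\beta\theta}\quad\text{for every }(\beta,L)\in\Sigma.\tag{10}$$

Condition (10) is Lepski's obstruction. To measure the strength of (9), define $\kappa(\beta)$ by
$$\kappa(\beta)^{1-\theta}=\sup_{0<\lambda\le1}\frac{\Omega_\beta(\lambda)}{1+\lambda^\theta}.\tag{11}$$
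By (3), $\Omega_\beta(1)=2$ and $\Omega_\beta(\lambda)\le2^{1-\theta}(1+\lambda)^\theta$. Hence $1\le\kappa\le2$. Multiplying the risk (2) by $\kappa^{1-\theta}$ is asymptotically the same as multiplying $\sigma$ by $\kappa$, or dividing the sample size $\sigma^{-2}$ by $\kappa^2$.

**Theorem 2** *The function $\kappa$ is continuous on $(0,1]$, and:*

*(i) $\kappa(\beta)=1$ for $\beta\ge1/2$;*

*(ii) $\Omega_\beta(1/5)>1+5^{-\theta}$, and so $\kappa(\beta)>1$, for $\beta\le1/12$;*

*(iii) $\kappa(\beta)\to2$ as $\beta\to0$.*

On the usual Hölder scale there is therefore a unique best adaptive constant.

**Corollary 1** *Let $\Sigma=[\beta_0,\bar\beta]\times[L_0,L_1]$ with $\beta_0<\bar\beta$, and let $p=0$ or $p\ge1$. The function*
$$c_p(\beta)=\max\Big\{\kappa(\beta)^2,\ 1+p\,\frac{\bar\beta-\beta}{2\bar\beta+1}\Big\}^{\beta/(2\beta+1)}$$
*is $p$-attainable, and every $p$-attainable $c$ satisfies $c\ge c_p$ everywhere on $\Sigma$. In particular, if $\beta_0\ge1/2$, the minimax risk (2) is attained in probability with both $\beta$ and $L$ unknown.*

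Indeed, every triple $(\alpha,\alpha,\lambda)$ is linked here: take $\beta_\sigma-\beta'_\sigma$ to be a suitable multiple of $1/\ell$. So (9) is equivalent to $c\ge\kappa^{1-\theta}$.

If $\beta$ is known, the linked triples are those with $\lambda=L/L'$, and (10) says that $c\ge1$. This gives the next statement.

**Corollary 2** *Let $\beta$ be known, and let $p=0$ or $p\ge1$. The constant $c\equiv1$ is $p$-attainable on every interval $L\in[L_0,L_1]$ if and only if $\kappa(\beta)=1$. This holds for $\beta\ge1/2$. For $\beta\le1/12$ no estimator is asymptotically minimax on both $H(\beta,L)$ and $H(\beta,5L)$.*

**Remark 1.** The following picture underlies (8). Take $N$ Gaussian vectors, scaled so that the largest noise has length about 1. Under the null hypothesis their means lie in $K$ and are otherwise unknown. Lemmas 3 and 4 express that about $N^{1-V_K(v)}$ means can be placed at $v$ without detection, and no more. The largest noise at those places has length about $\sqrt{1-V_K(v)}$.

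**Remark 2.** Theorem 1 is exact for every $\beta\le1$. However, we have no closed form for $\kappa$ below $1/2$, and we do not determine for which $\beta\in(1/12,1/2)$ it equals 1. The estimator of Section 4 is not meant to be a practical algorithm.

## 3 Auxiliary results

Below $E$ has dimension $m$, and $K\subset E$ is nonempty, compact and convex.

**Lemma 1** *(a) If $A:E\to E'$ is a linear contraction and $AK\subset K'$, then $V_{K'}(Ax)\le V_K(x)$.*

*(b) With $d=\min\{1,d_K(x)\}$ we have $2d-d^2\le V_K(x)\le q(d)$.*

*(c) If $E\subset\mathbf L_2(\mathbf R)$ consists of continuous functions and $K\subset\lambda F_\beta$, then $V_{\beta,\lambda}(v)\le V_K(v)$ for $v\in E$.*

**Proof.** We have $d_{K'}(Ax)\le d_K(x)$, and $q$ is nondecreasing. So $U\circ A$ is $K$-admissible whenever $U$ is $K'$-admissible. This gives (a). Part (c) follows by taking $A=P_{E'}$ with $E'\subset\mathcal D$.

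The upper bound in (b) is contained in (6). For the lower bound let $d>0$, and let $e$ be the unit vector pointing to $x$ from its nearest point in $K$. The affine function $s(z)=(z-x)\cdot e+d$ satisfies $s\le d_K$ on $E$. Put $U=\operatorname{Re}(2s-s^2)=\log|\exp(2s-s^2)|$. If $s=s_1+is_2$, then $U=2s_1-s_1^2+s_2^2$. Moreover $2s_1-s_1^2$ is at most $0$ for $s_1\le0$, and at most $q(s_1)$ for $s_1\ge0$. Thus $U$ is admissible, and $U(x)=2d-d^2$. ∎

Give $C(\mathbf R)$ the topology of locally uniform convergence. Consider quadruples $(E,K,U,s)$, where $K\subset E\subset\mathcal D$, the function $U$ is $K$-admissible and $s$ is rational. With each of them associate the set
$$O=\{(\beta,\lambda,v)\in(0,1]\times(0,\infty)\times C(\mathbf R):\ P_E(\lambda F_\beta)\subset\operatorname{int}K,\ \ U(P_Ev)>s\}.$$

**Lemma 2** *The sets $O$ are open. There is a sequence of quadruples $(E_k,K_k,U_k,s_k)$, with associated sets $O_k$, such that for each rational $s$*
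$$\{(\beta,\lambda,v):V_{\beta,\lambda}(v)>s\}=\bigcup_{k:\,s_k=s}O_k.$$
*In particular, $V_{\beta,\lambda}(v)$ is jointly lower semicontinuous.*

**Proof.** Suppose that $(\beta_j,\lambda_j)\to(\beta,\lambda)$, $u_j\in\lambda_jF_{\beta_j}$ and $u_j(0)=0$. Then a subsequence of $(u_j)$ converges to an element of $\lambda F_\beta$. So the first condition defining $O$ is open. The second is open by continuity of $G$. By Lemma 1(a), $V_{\beta,\lambda}(v)>s$ on $O$.

Conversely, let $V_{\beta,\lambda}(v)>s$. Choose $E$ and a function $U$, admissible for $K=P_E(\lambda F_\beta)$, with $U(P_Ev)>s$. The set $K$ is symmetric, and it spans $E$ because no nonzero element of $\mathcal D$ is orthogonal to $F_\beta$. Hence $K\subset\operatorname{int}(K/\tau)$ for $\tau<1$. For $\tau$ close to 1, the set associated with $(E,K/\tau,U(\tau\,\cdot),s)$ contains $(\beta,\lambda,v)$. The underlying space is separable and metrizable, so countably many of these open sets have the same union. ∎

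For real $n\ge2$ let $\varphi_x(y)=(n/\pi)^{m/2}e^{-n|y-x|^2}$. This is the density of $X=x+\xi/\sqrt{2n}$, with $\xi$ standard normal in $E$. We write $A\lesssim A'$ if $A\le n^CA'$, with $C$ depending only on $E$ and $K$. Since $\min(t,n)\le(1-1/n)t+1$,
$$\mathbf E_x\exp\big(n\min\{|X-x|^2,1\}\big)\le e\,n^{m/2}.\tag{12}$$

The next lemma uses the classical unbiased estimator of an entire function, obtained by adding imaginary noise.

**Lemma 3** *Let $U=b\log|G|$ be $K$-admissible. There are $n'\in[n-1-2/b,\,n-1]$, $n'\ge0$, and $T:E\to\mathbf R$ such that*
$$\mathbf E_xT(X)=e^{n'U(x)}\ \ (x\in E),\qquad|T|\lesssim e^n,\qquad\mathbf E_xT^2(X)\lesssim e^n\ \ (x\in K).$$

**Proof.** Let $k=\lfloor b(n-1)/2\rfloor$, $n'=2k/b$ and $Q(z)=\big(G(z)\overline{G(\bar z)}\big)^k$. Then $Q=e^{n'U}$ on $E$, both sides being read as 1 if $k=0$. Also $|Q(x+iw)|\le\exp\{n'q(d_K(x))+n'|w|^2\}$. Define
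$$T(y)=(n/\pi)^{m/2}\int_EQ(x+iw)\exp\{n(x+iw-y)\cdot(x+iw-y)\}\,dw,$$
where the dot product is bilinear. For bounded $x$ the integrand is $O(e^{-|w|^2})$. By Cauchy's theorem, the integral does not depend on $x\in E$.

Taking $x=y$ gives $T(y)=\mathbf EQ(y+i\xi'/\sqrt{2n})$, with $\xi'$ an independent copy of $\xi$. This number is real. The law of $\xi+i\xi'$ is invariant under multiplication by $e^{it}$, so the mean value property gives $\mathbf E_xT(X)=Q(x)$.

For every $x$ we have $|T(y)|\le n^{m/2}\exp\{nq(d_K(x))+n|x-y|^2\}$. If $d_K(y)\le1$, take $x$ halfway between $y$ and its nearest point in $K$. Otherwise take $x=y$. We obtain
$$T^2(y)\le n^m\exp\big(n+n\min\{d_K^2(y),1\}\big).$$
For $x\in K$ we have $d_K(X)\le|X-x|$, and (12) completes the proof. ∎

**Lemma 4** *Let $u\in K$ and $v\in E$. There are probability measures $\pi_0$ on $K$ and $\pi_1$ on $K\cup\{v\}$, with $\pi_0\{u\}\ge1/4$ and $\pi_1\{v\}\ge e^{-nV_K(v)}/8$, whose mixtures $\Phi_i=\int\varphi_x\,\pi_i(dx)$ satisfy*
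$$I:=\int\min\Big\{\frac{(\Phi_1-\Phi_0)^2}{\Phi_0},\ |\Phi_1-\Phi_0|\Big\}\lesssim e^{-n}.$$

**Proof.** Let $\pi$ be the uniform law on $K$, relative to its affine hull, and let $\Phi=\int\varphi_x\,\pi(dx)$. Put
$$\mathcal B=\Big\{T:\ |T|\le e^n,\ \int T^2\Phi\le e^n\Big\},\qquad Q_T(x)=\int T\varphi_x.$$
The function $Q_T$ has an entire extension. We claim that for some $C_n$ with $1\le C_n\lesssim1$,
$$|Q_T(x+iw)|\le e^{n|w|^2}\int|T|\varphi_x\le C_n\exp\{nq(d_K(x))+n|w|^2\},\qquad T\in\mathcal B.\tag{13}$$

The first inequality is immediate. For the second put $d=d_K(x)$. On the bounded set $\{y:d_K(y)\le1\}$ we have $e^{-nd_K^2(y)}\lesssim\Phi(y)$. To see this, restrict $\pi$ to the copy of $K$ contracted by the factor $1/n$ towards the point of $K$ nearest to $y$. By the Cauchy–Schwarz inequality, this set contributes to $\int|T|\varphi_x$ at most a power of $n$ times
$$\exp\Big(n\max_{0\le\delta\le1}\Big\{\frac{1+\delta^2}2-(\delta-d)^2\Big\}\Big)\le e^{nq(d)}.$$
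The maximum is attained at $\delta=\min(2d,1)$. On the complement, $|y-x|\ge(1-d)_+$. By (12), the complement contributes $\lesssim\exp\{n-n(1-d)_+^2\}\le e^{nq(d)}$. This proves (13).

Write $V=V_K(v)$ and $S_T=\max_K|Q_T|$. By (13), the function $n^{-1}\log|Q_T/(S_T+C_n)|$ is $K$-admissible. Hence
$$\min_{\|\nu\|\le1}\Big\{e^{-nV}Q_T(v)-\int Q_T\,d\nu\Big\}=e^{-nV}Q_T(v)-S_T\le C_n,$$
where $\nu$ ranges over signed measures on $K$ of total variation at most 1. The expression in braces is affine in $T$ and in $\nu$. It is weak\* continuous in $\nu$, which ranges over a compact convex set. By the minimax theorem (Fan (1953)), the minimum over $\nu$ and the supremum over the convex set $\mathcal B$ may be interchanged. Thus, for one $\nu$, the measure $\Delta_0=e^{-nV}\delta_v-\nu$ satisfies $\int Q_T\,d\Delta_0\le C_n$ for all $T\in\mathcal B$.

Taking $T=\pm e^{n/2}$ gives $|\Delta_0(E)|\le C_ne^{-n/2}$. Also $|\int T\Phi|\le e^{n/2}$ on $\mathcal B$. So $\Delta=\Delta_0-\Delta_0(E)\pi$ has mass zero and satisfies $\int Q_T\,d\Delta\le2C_n$. Write $\Delta=e^{-nV}\delta_v+\nu_1$, where $\|\nu_1\|\le3$, and let $\nu_1^-$ be the negative part of $\nu_1$. Put
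$$\pi_0=\tfrac14\delta_u+\tfrac18\nu_1^-+\big(\tfrac34-\tfrac18\|\nu_1^-\|\big)\pi,\qquad\pi_1=\pi_0+\tfrac18\Delta.$$
These are probability measures with the required atoms. Moreover $\Phi\le3\Phi_0$, and $\int T(\Phi_1-\Phi_0)\le C_n$ for $T\in\mathcal B$.

Let $T_0$ be $(\Phi_1-\Phi_0)/\Phi_0$ truncated to $[-1,1]$. Then $\int T_0(\Phi_1-\Phi_0)=I$ and $\int T_0^2\Phi\le3I$. Rescaling $T_0$ into $\mathcal B$ gives $I\le C_n\max\{e^{-n},(3Ie^{-n})^{1/2}\}$. Therefore $I\le3C_n^2e^{-n}$. ∎

Definition (7) involves projections of the Hölder ball, whereas priors must be supported inside it. The last lemma passes from the one to the other.

**Lemma 5** *Let $\beta<1$, $0<\lambda\le1$ and $\varepsilon>0$. There are a finite-dimensional space $E$ of compactly supported Lipschitz functions, a compact convex $K\subset E$, and $u\in K$, $v\in E$, such that*
$$V_K(v)<1,\qquad\|v-u\|_2<1+\sqrt{1-V_K(v)},\qquad|v(0)-u(0)|>\omega_\beta\Omega_\beta(\lambda)-\varepsilon.$$
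*Moreover, $K\subset\tilde\lambda F_{\tilde\beta}$ and $K\cup\{v\}\subset F_{\tilde\beta}$ for all $(\tilde\beta,\tilde\lambda)$ close enough to $(\beta,\lambda)$.*

**Proof.** Choose a feasible pair $(u_0,v_0)$ such that $z=v_0-u_0$ satisfies $|z(0)|>\omega_\beta\Omega_\beta(\lambda)-\varepsilon/2$. We compose three linear contractions of $\mathbf L_2(\mathbf R)$.

First, let $k_R(t)=R^{-1}(1-|t|/R)_+$ and $\bar k=J^{-1}\sum_{j=1}^Jk_{2^j}$. The Fourier transform of $\bar k$ lies in $[0,1]$, so $w\mapsto w-\bar k*w$ is a contraction. For $w\in F_\beta$ we have $|w-k_R*w|\le R^\beta$ and $|(k_R*w)'|\le2R^{\beta-1}$. So an increment of $w-k_R*w$ over a distance $t$ is at most
$$t^\beta\big(1+2\min\{(R/t)^\beta,(t/R)^{1-\beta}\}\big).$$
Summing two geometric series gives $w-\bar k*w\in(1+C_\beta/J)F_\beta$. This function is bounded by $2^{J\beta}$. Also $|(\bar k*z)(0)|\le\|\bar k\|_2\|z\|_2\to0$ as $J\to\infty$.

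Second, multiply by $(1-|t|/S)_+$. This keeps the value at zero and adds at most $2^{J\beta}S^{-\beta}$ to the Hölder constant.

Third, replace a function by the linear interpolant of the points $(j\delta,a_j)$, where $a_j$ is its average over $[(j-\frac12)\delta,(j+\frac12)\delta]$. The interpolant equals $\mathbf Ea_{\lfloor t/\delta+\zeta\rfloor}$, with $\zeta$ uniform on $[0,1]$. By Jensen's inequality, this operation increases neither the $\mathbf L_2$-norm nor the Hölder constant. It changes the value at zero by $O(\delta^\beta)$.

Choose $J$ large, then $S$ large and $\delta$ small, and multiply the composition by a suitable number slightly less than 1. We obtain a linear map $A$ and $\tau<1$ with
$$\|A\|<1,\qquad AF_\beta\subset\tau F_\beta,\qquad|(Az)(0)-z(0)|<\varepsilon/2.$$
The range of $A$ lies in a finite-dimensional space $E$ of compactly supported piecewise linear functions. Further, $Aw$ depends only on finitely many inner products of $w$ with elements of $\mathcal D$. So $A=AP_{E_0}$ for a finite-dimensional $E_0\subset\mathcal D$.

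Put $K=A(\lambda F_\beta)$, $u=Au_0$ and $v=Av_0$. Lemma 1(a) gives $V_K(v)\le V_{\beta,\lambda}(v_0)$. Together with $\|A\|<1$ and (8), this gives the strict bound on $\|v-u\|_2$. If $V_K(v)$ were 1, that bound would give $d_K(v)<1$, contradicting Lemma 1(b).

Finally, the functions in $K\cup\{v\}$ are uniformly bounded and uniformly Lipschitz. So the required Hölder inequalities are automatic at very small and very large distances. At the remaining distances they follow from $\tau<1$ by continuity. ∎

## 4 Proof of Theorem 1: the upper bound

The *scale* of $\alpha$ is the triple $n=\theta\ell$, $h=(2n\sigma^2/L^2)^\theta$, $a=Lh^\beta$. Uniformly on $\Sigma$,
$$a^2h=2n\sigma^2,\qquad\psi_\sigma(\alpha)=\omega_\beta a,\qquad\log(1/h)=n+O(\log\ell).\tag{14}$$
Let now $(n,h,a)$ be the scale of $\alpha'=(\beta',L')$ and $(n_\alpha,h_\alpha,a_\alpha)$ that of $\alpha=(\beta,L)$. A periodic function $f$ belongs to $H(\alpha)$ if and only if $f(h\,\cdot)/a\in\lambda_\sigma F_\beta$, where
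$$\lambda_\sigma=Lh^\beta/a=(a_\alpha/a)^{2\beta+1}(n/n_\alpha)^\beta.\tag{15}$$
Thus $\lambda_\sigma\to\lambda$ along the sequences defining a linked triple, and $\lambda_\sigma\to0$ if $\psi_\sigma(\alpha)/\psi_\sigma(\alpha')\to0$. Also,
$$\log\frac{\psi_\sigma(\alpha')}{\psi_\sigma(\alpha)}=n\,\frac{\beta-\beta'}{2\beta+1}+O(\log\ell).\tag{16}$$

Assume (9) and (10). We first construct a statistic $W(g)$ that measures the evidence against a candidate function $g$.

Round the coordinates of all $\alpha\in\Sigma$ down to multiples of $\ell^{-2}$. This leaves $O(\ell^4)$ scales, and changes $n,h,a$ by factors $1+o(1)$. For each of these scales let $M=\lceil\ell/h\rceil$ and, for $1\le j\le M$,
$$g_j(x)=\frac{g(j/M+hx)}a,\qquad Y_j(e)=\frac1{ah}\int e\Big(\frac{t-j/M}h\Big)dY(t),$$
with $dY$ extended periodically. If $e$ is supported in an interval of length at most $1/h$, then under $\mathbf P_g$ the variable $Y_j(e)$ is normal, with mean $\langle g_j,e\rangle$ and variance $\|e\|_2^2/(2n)$.

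Take the quadruples of Lemma 2. Write $P_k=P_{E_k}$, and let $T_k$ be the function given by Lemma 3 for $U_k$. Let $X_{jk}\in E_k$ have coordinates $Y_j(e)$, where $e$ runs through an orthonormal basis of $E_k$. Under $\mathbf P_g$ it has density $\varphi_{P_kg_j}$. It is independent of all but at most $C_k\ell$ of the vectors $X_{j'k}$.

Let $e_1,e_2,\dots$ enumerate the nonzero compactly supported step functions with rational values and breakpoints, each divided by its $\mathbf L_2$-norm. Define the nonrandom sets
$$J_0(g)=\{1,\dots,M\},\qquad J_{2k-1}(g)=\{j:U_k(P_kg_j)>s_k\},$$
and let $J_{2k}(g)$ consist of the first $j$ that maximizes $\langle g_j,e_k\rangle$. For $k\ge1$ consider the statistics
$$\frac1{|J_i(g)|\sqrt\ell}\sum_{j\in J_i(g)}\exp\Big\{\Big(1-\frac1\ell\Big)n\big(Y_j(e_k)-\langle g_j,e_k\rangle\big)^2\Big\},\qquad i\ge0,$$
$$\frac{\Big(\sum_j\big[T_k(X_{jk})^i-\mathbf E_gT_k(X_{jk})^i\big]\Big)^2}{C_k\ell\,\Big(1+\sum_j\mathbf E_gT_k(X_{jk})^{2i}\Big)},\qquad i=1,2.$$
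A statistic is omitted if its index set is empty, or if its test functions are not supported in a common interval of length $1/h$. For fixed $k$ the second exception does not occur when $\sigma$ is small.

Each statistic has $\mathbf P_g$-mean at most 1. Add them all with weights $2^{-i-k}$, and average over the scales. The result is $W(g)$, and $\mathbf E_gW(g)\le4$.

Fix $\eta>0$ and a countable dense subset $\mathcal G$ of $\{(g,\alpha):\alpha\in\Sigma,\ g\in H(\alpha)\}$, with the uniform metric on functions. Put
$$R(g,\alpha)=c(\alpha)\psi_\sigma(\alpha)\big[1+\eta+(W(g)/\ell)^{1/p}\big],\qquad f^*(t)=\inf_{(g,\alpha)\in\mathcal G}\{g(t)+R(g,\alpha)\}.\tag{17}$$
For $p=0$, the expression $x^{1/p}$ means 0 if $x\le1$ and $\infty$ otherwise. If all radii are infinite, put $f^*=0$.

**Lemma 6** *For all sufficiently small $\sigma$, all values of the data and all $(f,\alpha),(g,\alpha')\in\mathcal G$,*
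$$\|f-g\|_\infty\le R(f,\alpha)+R(g,\alpha').$$

**Proof.** The argument is deterministic. Suppose that the inequality fails along a sequence $\sigma\to0$, for some data and some $(f,\alpha_\sigma)$, $(g,\alpha'_\sigma)$, all depending on $\sigma$. By symmetry and compactness we may assume that $\psi_\sigma(\alpha_\sigma)\le\psi_\sigma(\alpha'_\sigma)$ and
$$\alpha_\sigma\to\alpha=(\beta,L),\qquad\alpha'_\sigma\to\alpha'=(\beta',L'),\qquad\psi_\sigma(\alpha_\sigma)/\psi_\sigma(\alpha'_\sigma)\to\mu\in[0,1].$$
Work at the rounded scale of $\alpha'_\sigma$. By (15), all $g_j$ lie in $(1+o(1))F_{\beta'_\sigma}$ and all $f_j$ lie in $\lambda_\sigma F_{\beta_\sigma}$, with $\lambda_\sigma\to\lambda=\mu^{2\beta+1}$. If $\mu>0$, then $\beta=\beta'$ by (16), and $(\alpha,\alpha',\lambda)$ is linked.

Both radii are finite, and hence so are $w_f=n^{-1}\log(1+W(f))$ and the analogous $w_g$. For fixed $i$ and $k$, each statistic is $O(\ell^4W(g))$. Therefore
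$$\max_{j\in J_i(g)}\big(Y_j(e_k)-\langle g_j,e_k\rangle\big)^2\le(1+o(1))\big(n^{-1}\log|J_i(g)|+w_g\big)+o(1),\tag{18}$$
and the same holds for $f$. Note that $n^{-1}\log M\to1$.

*Passage to the limit.* Let $j_0/M$ be a grid point nearest to a point of maximum of $|f-g|$. The mesh is at most $h/\ell$, so $\|f-g\|_\infty/a=|g_{j_0}(0)-f_{j_0}(0)|+o(1)$. Apply (18) with $i=0$ and the indicator of $[0,1]$. This gives $\|f-g\|_\infty\le Ca\sqrt S$, where $S=1+w_f+w_g$.

Both radii are less than $\|f-g\|_\infty$. So (17) yields, also when $p=0$,
$$W(g)\le C\ell S^{p/2},\qquad W(f)\le C\ell S^{p/2}\big(\psi_\sigma(\alpha'_\sigma)/\psi_\sigma(\alpha_\sigma)\big)^p.$$
Take logarithms and use (16). It follows that $S$ is bounded, and then that
$$w_g\to0,\qquad\limsup\,(1+w_f)\le\gamma_p(\beta'),\qquad w_f\to0\ \text{ if }\mu>0.\tag{19}$$
Here we used that $(\beta-\beta')/(2\beta+1)$ increases in $\beta$.

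Along a subsequence, $f_{j_0}-f_{j_0}(0)\to u\in\lambda F_\beta$ and $g_{j_0}-f_{j_0}(0)\to v\in F_{\beta'}$ locally uniformly. The assumed failure gives
$$|v(0)-u(0)|\ge(1+\eta)\,\omega_{\beta'}\big(c(\alpha')+\mu c(\alpha)\big).\tag{20}$$
By (18) with $i=0$, the numbers $\langle v-u,e_k\rangle$ are bounded uniformly in $k$. Thus $v-u\in\mathbf L_2(\mathbf R)$.

*The case $\mu=0$.* Here $u=0$. Let $e_k$ have integral zero, and let $J_{2k}(g)=\{j\}$. Use (18) for $g$ on this one-point set and for $f$ on $J_0$:
$$\langle g_{j_0},e_k\rangle\le\langle g_j,e_k\rangle\le Y_j(e_k)+o(1)\le\langle f_j,e_k\rangle+\gamma_p(\beta')^{1/2}+o(1).$$
The left side tends to $\langle v,e_k\rangle$. Also $\langle f_j,e_k\rangle\to0$, because $\lambda_\sigma\to0$. The functions $e_k$ with integral zero are dense in the unit sphere of $\mathbf L_2(\mathbf R)$, so $\|v\|_2^2\le\gamma_p(\beta')$. By (3) and (10), $|v(0)|\le\omega_{\beta'}c(\alpha')$. This contradicts (20).

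*The case $\mu>0$.* Take a rational $s<V_{\beta,\lambda}(v)$. By Lemma 2 there is $k$ with $s_k=s$ and $(\beta,\lambda,v)\in O_k$. As $O_k$ is open, for small $\sigma$ all $P_kf_j$ lie in $K_k$, and $j_0\in J:=J_{2k-1}(g)$. We show that
$$|J|\le e^{n(1-s)+o(n)}.\tag{21}$$

Let $m_f=\sum_j\mathbf E_fT_k^2(X_{jk})$, and define $m_g$ likewise. Lemma 3 gives $m_f\le e^{2n+o(n)}$ and $|T_k|\le e^{n+o(n)}$. By (19), both $W(f)$ and $W(g)$ are at most $e^{o(n)}$. Comparing $m_f$ and $m_g$ with the observed sum $\sum_jT_k^2(X_{jk})$, we get
$$|m_g-m_f|\le e^{n+o(n)}\big(1+\sqrt{m_f}+\sqrt{m_g}\big).$$
Hence $m_g\le e^{2n+o(n)}$ as well. The same comparison for the sum $\sum_jT_k(X_{jk})$ now gives
$$|J|e^{n's}\le\sum_je^{n'U_k(P_kg_j)}\le\sum_je^{n'U_k(P_kf_j)}+e^{n+o(n)}\le M+e^{n+o(n)}.$$
This proves (21).

Apply (18) to $g$ on $J$ and to $f$ on $J_0$. We obtain $\langle v-u,e_i\rangle\le1+\sqrt{1-s}$ for every $i$. Letting $s\uparrow V_{\beta,\lambda}(v)$ shows that $(u,v)$ is feasible. By (9),
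$$|v(0)-u(0)|\le\omega_\beta\Omega_\beta(\lambda)\le\omega_\beta\big(c(\alpha')+\mu c(\alpha)\big).$$
This again contradicts (20). ∎

The estimator $f^*$ is measurable, since $\mathcal G$ is countable. By Lemma 6, $\|f^*-f\|_\infty\le R(f,\alpha)$ for every $(f,\alpha)\in\mathcal G$.

For $p\ge1$, the expectation in (4) is therefore at most $(1+\eta+(4/\ell)^{1/p})^p$. For $p=0$, the ratio in (4) exceeds $1+\eta$ with probability at most $4/\ell$. Both quantities are lower semicontinuous in $(f,\alpha)$, because $f\mapsto\mathbf P_f$ is continuous in total variation. So the bounds extend from $\mathcal G$ to all pairs. Letting $\eta$ tend to zero slowly enough with $\sigma$ proves that $c$ is $p$-attainable. ∎

## 5 Proof of Theorem 2

**Part (i).** For the moment let $\beta\le1$ be arbitrary. Let $(u,v)$ be feasible and put $\rho=\sqrt{1-V_{\beta,\lambda}(v)}$. For every $E\subset\mathcal D$ of finite dimension, the distance from $P_Ev$ to $P_E(\lambda F_\beta)$ is at most $1-\rho$. This follows from Lemma 1(b) if $\rho>0$, and from (8) if $\rho=0$.

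Take for $E$ the step functions on $[-k,k]$ with mesh $2^{-k}$ and integral zero. We get $w_k\in\lambda F_\beta$ with $\|P_E(v-w_k)\|_2\le1-\rho$. Add a constant to $w_k$ so that $\int_{-k}^k(v-w_k)=0$. Then $|\langle v-w_k,e\rangle|\le(1-\rho)\|e\|_2$ for all step functions $e$ on this mesh. In particular, $w_k(0)$ is bounded. A subsequence therefore converges to some $w\in\lambda F_\beta$ with $\|v-w\|_2\le1-\rho$, and hence $\|w-u\|_2\le2$.

Apply (3) first to $v-u$, and then to $v-w$ and $w-u$. This gives
$$\frac{|v(0)-u(0)|}{\omega_\beta}\le\min\big\{(1+\lambda)^\theta(1+\rho)^{1-\theta},\ \ (1+\lambda)^\theta(1-\rho)^{1-\theta}+2\lambda^\theta\big\}.\tag{22}$$

Put $x=\lambda^\theta$, $r=1/(1-\theta)=1+1/(2\beta)$ and $r'=1/\theta$. Suppose that both terms in the minimum exceed $1+x$. Then $(1+x^{r'})^{r-1}(1\pm\rho)>(1\pm x)^r$ for both choices of sign. Adding the two inequalities gives
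$$2(1+x^{r'})^{r-1}>(1+x)^r+(1-x)^r.$$
For $1<r\le2$, $1/r+1/r'=1$ and $0\le x\le1$, the inequality of Clarkson (1936) states that the left side is at most the right side. Since $r\le2$ means $\beta\ge1/2$, we conclude that $\Omega_\beta(\lambda)\le1+\lambda^\theta$ for these $\beta$.

**Parts (ii) and (iii).** Given $D>0$, let $v=(A-|t|^\beta)_+$ and $u=-\lambda v$, with $A$ chosen so that $\|v-u\|_2=D$. If this pair is feasible, the equality case of (3) gives
$$\frac{\Omega_\beta(\lambda)}{1+\lambda^\theta}\ge\Big(\frac D{D_*}\Big)^{1-\theta},\qquad D_*=(1+\lambda)\Big(\frac{1+\lambda\cdot\lambda^{-1/r}}{1+\lambda}\Big)^r.\tag{23}$$
The last factor is a weighted power mean of order $1/r$ of the numbers $1$ and $1/\lambda$. So $D_*$ is nonincreasing in $r$, with limit $(1+\lambda)\lambda^{-\lambda/(1+\lambda)}$.

For $0<\tau<1$ let $w=\min(v,\tau A)$. Then $v-w=((1-\tau)A-|t|^\beta)_+\in F_\beta$, and
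$$\|v-w\|_2=\frac{(1-\tau)^rD}{1+\lambda},\qquad w\in\frac{\tau}{\big(1-(1-\tau)^{1/\beta}\big)^\beta}\,F_\beta.\tag{24}$$
The first relation follows by scaling. For the second we may take $A=1$ and consider only points $(1-\tau)^{1/\beta}\le s<t\le1$. Their Hölder quotient is $(1-y^\beta)/(1-y)^\beta$ with $y=s/t$. It is nonincreasing in $y$, and $y\ge(1-\tau)^{1/\beta}$.

For (ii) take $\lambda=0.2$, $\tau=0.198$ and $D=1.63$. If $\beta\le1/12$, then $r\ge7$. The Hölder constant in (24) is at most $0.198\,(1-0.802^{12})^{-1/12}<0.2$, and $\|v-w\|_2\le0.802^7\cdot1.63/1.2<0.3$. Lemma 1(b,c) with $K=\{w\}$ gives $V_{\beta,\lambda}(v)\le q(0.3)=0.59$. As $1+\sqrt{0.41}>1.64$, the pair is feasible. At $r=7$ we have $D_*<1.62$, so (23) proves (ii).

For (iii) fix $\lambda$ and $D<2$, take $\tau=\lambda/3$, and let $\beta\to0$. By (24), eventually $w\in\frac\lambda2F_\beta$, and $\varepsilon=\|v-w\|_2\to0$. The segment
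$$K=\{w+s(v-w):|s|\le\lambda/2\}$$
then lies in $\lambda F_\beta$. Let $U$ be $K$-admissible on the span of $v$ and $w$. The function $z\mapsto U(w+z(v-w))$ is subharmonic, at most 0 on $[-\lambda/2,\lambda/2]$, and at most 2 on $|z|=1/\varepsilon$.

Compare it with the Green function $\log|\zeta+\sqrt{\zeta^2-1}|$, $\zeta=2z/\lambda$, of the complement of that interval. The Green function is at least $\log|\zeta|$, and at $z=1$ it is at most $\log(4/\lambda)$. The maximum principle gives
$$U(v)\le\frac{2\log(4/\lambda)}{\log(2/(\lambda\varepsilon))}.$$
By Lemma 1(c), $V_{\beta,\lambda}(v)\to0$. So the pair is eventually feasible, and (23) gives $\liminf\kappa(\beta)\ge D\lambda^{\lambda/(1+\lambda)}/(1+\lambda)$. Let $D\to2$ and $\lambda\to0$.

**Continuity.** Let $(\beta_k,\lambda_k)\to(\beta,\lambda)\in(0,1)\times(0,1]$. Any sequence of corresponding feasible pairs, normalized by $u_k(0)=0$, has a locally uniformly convergent subsequence. The limit is feasible by Lemma 2 and Fatou's lemma. So $\Omega$ is upper semicontinuous.

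By Lemma 1(c), the pair of Lemma 5 is feasible for all nearby parameters. So $\Omega$ is also lower semicontinuous.

By (22), $\Omega_\beta(\lambda)\le(1+\lambda)^\theta+2\lambda^\theta$, which tends to 1 uniformly in $\beta$ as $\lambda\to0$. Hence $\max\{1,\Omega_\beta(\lambda)/(1+\lambda^\theta)\}$ extends continuously to $(0,1)\times[0,1]$. Its maximum over $\lambda$ is $\kappa^{1-\theta}$, so $\kappa$ is continuous on $(0,1)$. Part (i) covers $\beta=1$. ∎

## 6 Proof of Theorem 1: the lower bound

Let $c$ be $p$-attainable, and let $f^*$ be the corresponding estimator.

**Necessity of (9).** Let $(\alpha,\alpha',\lambda)$ be linked through $\alpha_\sigma,\alpha'_\sigma$, and suppose first that $\beta<1$. Use the scale $(n,h,a)$ of $\alpha'_\sigma$. Take $E,K,u,v$ from Lemma 5 and $\pi_0,\pi_1$ from Lemma 4, and write $V=V_K(v)$. The strict inequalities of Lemma 5 provide a point $y$ of the segment $[u,v]$ and $\delta>0$ such that
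$$\|y-u\|_2^2\le1-2\delta,\qquad V+\|y-v\|_2^2\le1-2\delta.\tag{25}$$

Let $N=\lfloor e^{(1-\delta)n}\rfloor$. For $x\in E^N$ let $f_x$ be the periodization of
$$a\sum_{i=1}^Nx_i\Big(\frac{t-i/N}h\Big).$$
In units of $h$, the gaps between the supports tend to infinity, because $Nh\to0$. So the Hölder inequalities between different supports hold automatically when all $x_i\in K\cup\{v\}$. By (15) and Lemma 5, for small $\sigma$ we have $f_x\in H(\alpha_\sigma)$ if $x\in K^N$, and $f_x\in H(\alpha'_\sigma)$ if $x\in(K\cup\{v\})^N$. By (14), this submodel has a sufficient statistic $(X_1,\dots,X_N)$ whose components are independent with densities $\varphi_{x_i}$.

We attach two signals to the same data. Draw the $X_i$ independently from $\Phi_0$, and draw $Y$ from its conditional law given them. Given $X_i$, and independently of everything else, draw a pair $(x_i,x_i')$ whose marginals are the posterior laws under $\pi_0$ and $\pi_1$. Couple the marginals so that the event $A_i=\{x_i=u,\ x_i'=v\}$ has conditional probability equal to the smaller of the two posterior atoms.

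The pair $(x,Y)$ has exactly the Bayes law for the prior $\pi_0^{\otimes N}$. Since $\int(\sqrt{\Phi_1}-\sqrt{\Phi_0})^2\le I$ and $NI\to0$, the law of $(x',Y)$ is within $o(1)$ in total variation of the Bayes law for $\pi_1^{\otimes N}$.

Let $\Psi=\frac18\min\{\varphi_u,e^{-nV}\varphi_v\}$. Then $\Psi\le\Phi_1$, and $\int_{\{\Phi_1>2\Phi_0\}}\Phi_1\le2I$. Hence
$$\mathbf P(A_i)\ge\int\min\Big\{\frac{\varphi_u}4,\ \frac{e^{-nV}\varphi_v\,\Phi_0}{8\,\Phi_1}\Big\}\ge\frac12\int_{\{\Phi_1\le2\Phi_0\}}\Psi\ge\frac12\int\Psi-I.$$
Integrating over the ball of radius $1/n$ about $y$ and using (25), we get $\int\Psi\ge e^{-(1-2\delta)n-o(n)}$. Therefore $N\mathbf P(A_i)\to\infty$. The events $A_i$ are independent, so one of them occurs with probability tending to 1.

In that case $\|f_x-f_{x'}\|_\infty\ge a\Delta$, where $\Delta=|v(0)-u(0)|$. Consequently
$$\mathbf E\min\{\Delta,\|f^*-f_x\|_\infty/a\}+\mathbf E\min\{\Delta,\|f^*-f_{x'}\|_\infty/a\}\ge\Delta-o(1).$$
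Attainability, for $p=0$ as well as for $p\ge1$, bounds the left side by $\omega_\beta(\lambda^\theta c(\alpha)+c(\alpha'))+o(1)$. Letting $\varepsilon\to0$ in Lemma 5 gives (9).

For $\beta=1$ use the same argument with $\alpha_\sigma=\alpha'_\sigma=\alpha$ and
$$v=-u=\tau(\omega_1-|t|)_+,\qquad K=[u,v],\qquad\tau<1.$$
Here $V=0$ and $\|v-u\|_2=2\tau$. Letting $\tau\to1$, we get $c(\alpha)\ge1$ for every $\alpha\in\Sigma$ with $\beta=1$. By Theorem 2(i), this implies (9).

**Necessity of (10).** This is the argument of Lepski (1992), included for completeness. The triple $(\alpha,\alpha,1)$ is always linked, so (9) gives $c\ge1$. It remains to treat $p\ge1$ and $\beta<\bar\beta$.

Use the scale of $\alpha$, write $\gamma=\gamma_p(\beta)$, and choose $D>0$ and $\gamma'$ with $1<D^2<\gamma'<\gamma$. The function $v=(\omega_\beta D^{1-\theta}-|t|^\beta)_+$ has norm $D$. Let $N=\lfloor1/(\ell h)\rfloor=e^{n+o(n)}$. The periodizations $f_i$ of $a\,v((t-i/N)/h)$, $1\le i\le N$, belong to $H(\alpha)$ and have disjoint supports.

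Let $Z_i=d\mathbf P_{f_i}/d\mathbf P_0$. Let $Z$ and $\bar{\mathbf P}$ be the averages of the $Z_i$ and of the $\mathbf P_{f_i}$. Under $\mathbf P_{f_i}$, the variable $\log Z_i$ is $\mathcal N(nD^2,2nD^2)$, and every other $Z_j$ has mean 1. Hence $\bar{\mathbf P}\{Z>e^{n(\gamma'-1)}\}\to0$.

The zero function belongs to a class of $\Sigma$ with smoothness $\bar\beta$. Fix $\varepsilon>0$ and let $A=\{\|f^*\|_\infty>\varepsilon a\}$. By (4), (16) and Markov's inequality, $\mathbf P_0(A)\le e^{-n(\gamma-1)+o(n)}$. Therefore
$$\bar{\mathbf P}(A)\le o(1)+e^{n(\gamma'-1)}\mathbf P_0(A)\to0.$$
Outside $A$ we have $\|f^*-f_i\|_\infty\ge a(\omega_\beta D^{1-\theta}-\varepsilon)$ for every $i$. So (4) forces $c(\alpha)\ge D^{1-\theta}-\varepsilon/\omega_\beta$. Letting $\varepsilon\to0$ and $D^2\to\gamma$ gives (10), and Theorem 1 is proved. ∎
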